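# The Price of Mismatched Priors in Semantic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot semantic communication in which the transmitter and receiver hold different priors over the meanings and share no codebook. The sets are finite, the distortion is bounded, the channel is noiseless, and common randomness is available. Suppose there are at most $2^L$ reconstructions, the source has rate-distortion value at most $R$, and the receiver's prior underestimates no meaning by more than a factor $2^\kappa$. In lossless coding, such a mismatch costs about $\kappa$ extra bits. We prove that, in the worst case over distortion measures and with distortion slack $L^{-2}$, it costs $(1+o(1))\sqrt{2\kappa(L-R)}$ extra bits when $\log L\ll\kappa\ll L-R$. For $\kappa,R\gg\log L$, we also determine to first order the whole worst-case trade-off between this price and the number of bits spent on negotiation before transmission. Negotiation gains nothing until it uses about $2^R$ bits. Finally, a square-root price persists under unrestricted two-way interaction: there are sources that need one bit with a common prior and $\Omega(\sqrt L)$ bits when $\kappa=1$.

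## I. Introduction

### A. What does a mismatched prior cost?

Shao, Cao and Gündüz [1] divide semantic communication into two problems. In *language design*, the parties may negotiate a code for the source at hand, and rate-distortion theory applies. In *language exploitation*, they must use a language agreed in advance, although they may disagree on how likely each meaning is. The same authors show that two parties who each optimize against their own beliefs can end up worse off than if only one had done so.

Whether a disagreement about priors is expensive depends on what counts as a correct interpretation.

**Example 1 (One right answer).** A traveler tells a friend which hotel she has booked. Suppose the friend's probability for each hotel is at least $2^{-\kappa}$ times her own. Then about $\kappa$ extra bits suffice, however many hotels there are [2], [3].

**Example 2 (Many right answers).** Now the traveler only has to name some landmark near her hotel. She would like to use a few landmarks that cover most of the likely hotels. Her friend's prior on hotels is close to hers, but it may favor entirely different landmarks.

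Example 2 is the semantic one. The priors are close on meanings, whereas a code is built on reconstructions, and the best distribution on reconstructions is an unstable function of the prior.

### B. The negotiation problem

In [1, Sec. VII-A], the authors ask how the suboptimality of language exploitation trades off against the cost of codebook negotiation. We formalize their question as follows.

**Problem 1.** The agreed language tells each party how to act on any prior it may hold. The actual priors differ by at most $\kappa$ bits. The parties may negotiate for $b$ bits before the meaning is drawn. How far above the rate-distortion function must the expected message length be?

### C. Contributions and roadmap

We solve Problem 1 to first order, in the worst case over finite sets and bounded distortion measures. We assume a noiseless channel and common randomness. The answer is expressed through the function

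$$
\Pi(\kappa,\Lambda)=\min_{J\in\{1,2,\dots\}}\left\{\frac{\Lambda}{J}+\frac{(J-1)\kappa}{2}\right\},\tag{1}
$$

which is close to $\sqrt{2\kappa\Lambda}$ when $\kappa\ll\Lambda$. Let there be at most $2^L$ reconstructions, and let the rate-distortion value be at most $R$.

- **A coding theorem without a common codebook** (Theorem 4.2). For every source and every distortion measure with values in $[0,1]$, a single message of expected length $R+\Pi(\kappa+O(\log\frac1\varepsilon),L-R)+O(\log\frac L\varepsilon)$ meets the target distortion within $\varepsilon$.
- **The negotiation–cost trade-off** (Theorem 5.3). Let the distortion slack be $L^{-2}$ and let $\kappa\gg\log L$. Without negotiation, the worst-case excess length is $\Pi(\kappa,L-R)$. With $2^B$ bits of negotiation, where $B\le L$ and $R\gg\log L$, it is
$$\frac{R}{\max\{R,B\}}\;\Pi\big(\kappa,\,L-\max\{R,B\}\big).$$
Both statements hold up to a factor $1+o(1)$ and an additive $O(\log L)$.
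- **Interaction** (Theorem 7.1). For some sources with $R=1$, every two-way protocol with vanishing error needs $(1-o(1))\sqrt{\kappa L}$ bits when $1\le\kappa\ll L$.

*Roadmap.* Section II reviews earlier work, and Section III sets up the model. Section IV gives the coding theorem. Section V gives its converse and the trade-off. Section VI works through an example. Section VII treats interaction and lists open problems, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Works

### A. Communication under uncertainty

Juba, Kalai, Khanna and Sudan [2] introduced compression without a common prior. They achieved lossless coding with $2\kappa+O(1)$ extra bits when the priors agree within a factor $2^\kappa$ in both directions. Braverman and Juba [3] proved this nearly optimal. They also showed that $\kappa+\log(1/\varepsilon)+1$ extra bits suffice with error probability $\varepsilon$, under the one-sided condition that we use. Haramaty and Sudan [4] studied deterministic schemes, and Adler and Tang [5] developed practical codes for mismatched predictors. All of these results concern exact recovery.

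Ghazi, Komargodski, Kothari and Sudan [6] proved a gap of one bit versus $\Omega(\sqrt n)$ bits for two-way protocols on $n$-bit inputs. This is the closest precedent for Theorem 7.1. In their model, the input distribution is common knowledge and the function to be computed is uncertain. In ours, the goal is common knowledge and the distribution is uncertain.

### B. Mismatch in lossy coding

Lossy coding has been studied with a codebook drawn from the wrong distribution [7], with an unknown memoryless source [8], and with a decoder that adapts to a quantizer designed for another source [9]. In each case, both ends know the code. We are not aware of an earlier characterization for the case in which each party must derive the code from its own prior on an arbitrary source.

### C. Borrowed tools

We use the strong functional representation lemma of Li and El Gamal [10] and the Poisson matching lemma of Li and Anantharam [11]. Identifying a sample by a hash follows [2], [3], [12]. The optimization in Section IV is a regularized form of the dual formula behind Blahut's algorithm [13]. Gaining stability through entropy regularization is a familiar idea, for instance from the exponential mechanism [14]. Appendix D uses the information cost of [15].

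## III. Problem Formulation

Logarithms are to base 2, and $x_+=\max\{x,0\}$. Constants in $O(\cdot)$ are absolute.

**Definition 3.1 (Task).** A task of size $L$, where $L\ge2$ is an integer, consists of a finite meaning set $\mathcal W$, a reconstruction set $\mathcal Y$ with $|\mathcal Y|\le2^L$, and a distortion measure $d:\mathcal W\times\mathcal Y\to[0,1]$. For a prior $p$ on $\mathcal W$, the rate-distortion function is
$$R_p(D)=\min\{I(W;Y):W\sim p,\ \mathbb E\,d(W,Y)\le D\}.$$
The minimum is over test channels $Q(y|w)$, and it is infinite if no channel is feasible.

**Definition 3.2 (Mismatch).** The transmitter knows the true prior $p$. The receiver knows only its own prior $q$. The pair $(p,q)$ has mismatch at most $\kappa$ if $p(w)\le2^\kappa q(w)$ for all $w$.

**Definition 3.3 (Scheme).** A scheme with negotiation budget $b$ is fixed before the priors are given. It may use common and private randomness, and it has two phases.

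1. The parties run a two-way protocol on inputs $p$ and $q$, exchanging at most $b$ bits.
2. A meaning $W\sim p$ is drawn. The transmitter sends one message from a binary prefix-free code, and the receiver outputs $\hat Y\in\mathcal Y$.

The *cost* is the expected length of the message in the second phase. The *distortion* is $\mathbb E\,d(W,\hat Y)$.

The scheme and its common randomness play the role of the agreed language, as in [2]. The case $b=0$ corresponds to language exploitation. A budget large enough to describe a whole code corresponds to language design.

**Definition 3.4 (Optimal cost).** Fix a task and a target $D$. A pair $(p,q)$ is *admissible* if it has mismatch at most $\kappa$ and $R_p(D)\le R$. A scheme is *valid* if its distortion is at most $D+L^{-2}$ on every admissible pair. We define
$$\mathsf C(L,\kappa,R,b)=\sup_{\text{task of size }L,\ D}\ \ \inf_{\text{valid scheme with budget }b}\ \ \sup_{\text{admissible }(p,q)}\ \text{cost}.$$

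With a common prior, cost $R+O(\log L)$ is achievable [10]. Thus $\mathsf C-R$ measures the price of the mismatch.

**Proposition 3.5.** *For $\kappa>0$ and $\Lambda\ge0$, the function in (1) has the following properties.*

1. *It is nondecreasing in both arguments and 1-Lipschitz in $\Lambda$. Also $\Pi(\kappa,\Lambda)\le\Lambda$, and $\Pi(\kappa+a,\Lambda)\le(1+a/\kappa)\Pi(\kappa,\Lambda)$ for $a\ge0$.*
2. *$\sqrt{2\kappa\Lambda}-\kappa/2\le\Pi(\kappa,\Lambda)\le\sqrt{2\kappa\Lambda}$.*
3. *For $\ell\ge0$, we have $\ell\le\Pi(\kappa,\Lambda)$ if and only if $\sum_{i\ge0}(\ell-i\kappa)_+\le\Lambda$.*

*Proof.* The bound $\Pi\le\Lambda$ is the case $J=1$. The rest of 1) holds for each term of the minimum. In 2), the lower bound is the AM–GM inequality, and for $\Lambda>0$ the upper bound follows by taking $J=\lceil\sqrt{2\Lambda/\kappa}\rceil$. The sum in 3) equals $\max_J\{J\ell-J(J-1)\kappa/2\}$. ∎

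## IV. Semantic Encoding and Decoding without Negotiation

### A. A stable reproduction distribution

The receiver needs a distribution on $\mathcal Y$ that predicts the transmitter's reconstruction. Fix $t\in(0,1)$ and $\beta\ge0$, and put $K(w,y)=2^{-\beta d(w,y)}$. For a prior $\rho$, let $\nu_\rho$ be a distribution on $\mathcal Y$ that maximizes
$$\sum_w\rho(w)\log\sum_y\nu(y)^{1-t}K(w,y),$$
and write $Z_\rho(w)=\sum_y\nu_\rho(y)^{1-t}K(w,y)$. The limit $t=0$ is the usual dual problem of rate-distortion theory.

The derivative of $x^{1-t}$ is infinite at zero, so $\nu_\rho$ is strictly positive. The Lagrange condition says that $\nu_\rho(y)^{-t}\sum_w\rho(w)K(w,y)/Z_\rho(w)$ does not depend on $y$. Averaging under $\nu_\rho$ shows that this constant is one. Hence

$$
\sum_w\frac{\rho(w)K(w,y)}{Z_\rho(w)}=\nu_\rho(y)^t\qquad\text{for all }y.\tag{2}
$$

The next lemma lets the transmitter bound the receiver's surprise at a reconstruction without knowing $q$.

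**Lemma 4.1 (Stability).** *Let $q$ be positive wherever $p$ is. Let $W\sim p$, let $Y$ be the output of any test channel $Q$, and let $\mu$ be the law of $Y$. Define*
$$a(w,y)=\log\frac{Q(y|w)}{\mu(y)}+\beta d(w,y)+\log Z_p(w),$$
*which does not involve $q$. Then*

$$
t\log\frac1{\nu_q(Y)}=a(W,Y)+\log\frac{p(W)}{q(W)}+\xi,\qquad\text{where }\ \mathbb E\,2^{\xi/2}\le1.\tag{3}
$$

*Proof.* Let the identity in (3) define $\xi$. Then $2^\xi=A_1A_2$, where
$$A_1=\frac{\mu(Y)\,q(W)K(W,Y)}{p(W)Q(Y|W)\,\nu_q(Y)^tZ_q(W)},\qquad A_2=\frac{Z_q(W)}{Z_p(W)}.$$
Equation (2) for $q$ gives $\mathbb EA_1\le\sum_y\mu(y)=1$. Equation (2) for $p$ and Hölder's inequality give
$$\mathbb EA_2=\sum_y\nu_q(y)^{1-t}\nu_p(y)^t\le1.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### B. The achievable cost

**Theorem 4.2 (Coding without negotiation).** *Fix a task of size $L$ and $\varepsilon\in(0,1/2]$. There is a scheme with $b=0$ that has the following property. The transmitter may choose any $\kappa\ge0$ and any $D$ with $R=R_p(D)<\infty$. For every $q$ such that $(p,q)$ has mismatch at most $\kappa$, the distortion is at most $D+\varepsilon$ and the cost is at most*
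$$R+\Pi\Big(\kappa+2\log\frac3\varepsilon+1,\ L-R\Big)+O\Big(\log\frac L\varepsilon\Big).$$
*The receiver needs to know neither $D$ nor $\kappa$.*

*Proof.* See Appendix A. ∎

The idea is to spend extra rate on making the reconstruction more random. Let $u(x)$ be the largest $H(Y|W)$ among test channels of rate at most $x$ that meet the distortion target. Lemma 4.1 shows that operating at rate $x$ costs about $x+\kappa+u(x+\kappa)-u(x)$ bits. Since $u$ is bounded by $L$, its increments cannot all be large, and the transmitter chooses a rate at which the total is small.

As an application, let $\mathcal Y=\mathcal A^n$ for a fixed finite alphabet $\mathcal A$. If the mismatch between the block priors is $o(n)$, the theorem gives cost $R_p(D)+o(n)$ at distortion $D+1/n$. This needs no stationarity, and the distortion need not be additive.

## V. The Negotiation–Cost Trade-off

### A. A task that attains the bound

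Fix integers $\kappa\ge1$ and $0\le r<L$. Set
$$\ell=\lfloor\Pi(\kappa,L-r)\rfloor\ge1,\qquad J=\lceil\ell/\kappa\rceil,\qquad\ell_i=\ell-(i-1)\kappa\quad(1\le i\le J).$$
Then $\ell_i>\kappa$ for $i<J$, and $1\le\ell_J\le\kappa$. Proposition 3.5 gives $r+\sum_i\ell_i\le L$.

**Definition 5.1 (The table task).** A meaning consists of a topic $s\in\{0,1\}^r$ and $J$ tables $f_1,\dots,f_J$.

- For $i<J$, table $i$ maps $(\ell_i-\kappa)$-bit addresses to $\kappa$-bit values. It belongs to a fixed family in which the values of a uniformly random member are uniform and pairwise independent.
- Table $J$ has one address, which holds an arbitrary $\ell_J$-bit value.

An *entry* for table $i$ is an address–value pair, so there are $2^{\ell_i}$ possible entries. A reconstruction is a tuple $(\hat s,y_1,\dots,y_J)$. Its distortion is 0 if $\hat s=s$ and each $y_i$ is a true entry of $f_i$, and it is 1 otherwise.

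For the family, take $f(a)=c\oplus(\text{first }\kappa\text{ bits of }ax)$. Here $c\in\{0,1\}^\kappa$, and $x$ and the address $a$ lie in the field with $2^{\max\{\ell_i-\kappa,\kappa\}}$ elements. With this choice, $|\mathcal W|\le2^{L+\kappa}$.

The priors are indexed by one entry $\theta_{s,i}$ for each topic $s$ and table $i$, and by one erased index $e_s\in\{1,\dots,J\}$ for each topic.

- Under $p_\theta$, the topic $s$ is uniform. Given $s$, the tables are independent, and $f_i$ is uniform among the tables that contain $\theta_{s,i}$.
- The prior $q_{\theta,e}$ is the same, except that table $e_s$ is uniform on its whole family.

Each pair $(p_\theta,q_{\theta,e})$ has mismatch at most $\kappa$. Also $R_{p_\theta}(0)=r$, since the topic must be conveyed and $(s,\theta_{s,1},\dots,\theta_{s,J})$ is always a correct reconstruction.

**Theorem 5.2 (Converse).** *Suppose a scheme with budget $b$ has distortion at most $\varepsilon$ on every pair $(p_\theta,q_{\theta,e})$. Then its cost on some such pair is at least*
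$$r+\Pi(\kappa,L-r)-2\log L-3-L^2\big(\varepsilon+3\sqrt{b\,2^{-r}}\big).$$

*Proof.* See Appendix B. ∎

### B. Characterizing the trade-off

The following theorem is the main result of the paper.

**Theorem 5.3 (The negotiation–cost trade-off).** *Let $L\to\infty$. Let the integer $\kappa$ and the reals $R,B\in[0,L]$ depend on $L$, with $\kappa/\log L\to\infty$.*

1. *Without negotiation,*
$$\mathsf C(L,\kappa,R,0)=R+(1+o(1))\,\Pi(\kappa,L-R)+O(\log L).$$
2. *If also $R/\log L\to\infty$, then with $\bar B=\max\{R,B\}$,*
$$\mathsf C(L,\kappa,R,\lfloor2^B\rfloor)=R+(1+o(1))\,\frac R{\bar B}\,\Pi(\kappa,L-\bar B)+O(\log L).$$

*Proof.* See Appendix C. ∎

When $\kappa=o(L-R)$, part 1) and Proposition 3.5 give the price $(1+o(1))\sqrt{2\kappa(L-R)}$. Part 2) says that budgets up to $2^R$ leave the worst-case price unchanged to first order. For larger budgets with $B\ll L$, the price is inversely proportional to the logarithm of the budget. For example, when $R\ll L$, halving it takes about $2^{2R}$ bits of negotiation.

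**Remark 1 (Two-sided closeness).** Theorem 5.3 remains true if admissible pairs must satisfy $2^{-\kappa}q\le p\le2^\kappa q$. The upper bounds are inherited. For the lower bounds, mix the law of each table, given the topic, with the uniform law, putting weight $2^{-\kappa}$ on the latter. The new pairs are close in both directions, and each party can compute its new prior from its old one.

Put $\delta=L2^{-\kappa}$. The new prior satisfies $p'\ge(1-\delta)p_\theta$ and $R_{p'}(\delta)\le r$. A scheme with distortion $\delta+\varepsilon$ and cost $c$ on the new pairs therefore has distortion at most $2\delta+\varepsilon$ and cost at most $c/(1-\delta)$ on the old ones. Since $\kappa/\log L\to\infty$, this changes the bound of Theorem 5.2 by $o(1)$.

## VI. Mismatched Priors: An Example

Take the table task with $\kappa=20$, $r=100$ and $L=1200$. Then $\Pi(20,1100)=200$, and there are ten tables with entries of $200,180,\dots,20$ bits. With a common prior, the transmitter sends the 100-bit topic and nothing else.

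With mismatched priors, the receiver knows nine of the ten entries $\theta_{s,i}$. The transmitter does not know which one is missing. It can protect the tables in two ways.

- For any one table, it can send the value at address zero. This costs 20 bits.
- For any group of tables, it can send the bitwise sum of their entries $\theta_{s,i}$, padded with zeros. This costs the length of the longest entry in the group.

Suppose it treats the first $j$ tables in the first way and the rest in the second. The extra cost is $20j+(200-20j)=200$ bits for every $j$, so the message has 300 bits. Theorem 5.2 shows that every zero-distortion scheme without negotiation needs more than 276 bits. A price of $\kappa$, as in lossless coding, would have given about 120.

Negotiation helps if the receiver announces $e_s$ for the topic that will occur. The topic is not yet known, so the receiver must do this for a substantial fraction of all $2^r$ topics.

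## VII. Extension

### A. Interaction-based transmission

The table task becomes easy if the receiver can reply after hearing the topic. We therefore consider general two-way protocols, which run after the meaning is drawn and are charged for the bits sent in both directions. A different task shows that the square-root price survives. Its meaning set is much larger than its reconstruction set.

**Theorem 7.1 (Interaction).** *Let $\kappa\ge1$ and $J\ge2$ be integers, and let $L=\kappa J^2+3$. There is a task of size $L$ with distortion in $\{0,1\}$, and a family of pairs with mismatch at most $\kappa$ and $R_p(0)\le1$, for which the following holds. Every randomized two-way protocol with distortion at most $\varepsilon$ on the family has, on some pair, an expected total length $c$ that satisfies*
$$c+\log(36c+6)\ge(1-5\varepsilon)\sqrt{\kappa(L-3)}.$$

*Proof.* See Appendix D. ∎

Take $\kappa=1$ and $\varepsilon=1/10$. Theorems 4.2 and 7.1 then show that sources of rate one bit have worst-case cost $\Theta(\sqrt L)$, with or without interaction. For such sources, when $\log L\ll\kappa\ll L$ and the slack is $L^{-2}$, interaction lowers the worst-case cost by a factor of at most $\sqrt2+o(1)$.

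### B. Open problems

We have not determined the interactive constant, which lies between $1$ and $\sqrt2$. Our lower bounds use specially constructed distortion measures, and the price may be smaller for Hamming distortion or squared error. Our scheme uses common randomness and a positive distortion slack, and we make no claim that it is computationally efficient.

## VIII. Conclusion

The rate-distortion function can be approached by parties who never agree on a prior or a codebook. When many reconstructions are acceptable, however, the worst-case price of their disagreement grows with the number of reconstructions. For $\log L\ll\kappa\ll L-R$, it is $\sqrt{2\kappa(L-R)}$ to first order. Theorem 5.3 quantifies how slowly negotiation removes this price, and so answers the question of [1] in the worst case of the model studied here.

## Appendix A: Proof of Theorem 4.2

Put $\eta=\varepsilon/3$ and $\kappa'=\kappa+2\log(1/\eta)+1$. We may assume $D\le1$, and we write $D'=D+\eta$. We use $(\log z)_+\le z$ for $z>0$.

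**Lemma A.1.** *Suppose the receiver holds a positive distribution $\nu$ on $\mathcal Y$. Suppose the transmitter holds a test channel $Q$ and a real function $X(w,y)$. The transmitter can draw $Y\sim Q(\cdot|W)$ and convey it at expected cost $\mathbb EX_++\log(1/\eta)+O(\log L)$, with error probability at most*
$$\eta+\Pr\Big[\log\frac{Q(Y|W)}{\nu(Y)}>X(W,Y)\Big].$$

*Proof.* The common randomness supplies independent unit exponential variables $G_y$ and independent uniform $L$-bit strings $h(y)$. The transmitter takes $Y=\arg\min_yG_y/Q(y|W)$, which has law $Q(\cdot|W)$. It sets $n=\lceil X_++\log(1/\eta)\rceil$. If $n\ge L$, it sends a flag and $Y$ itself. Otherwise it sends $n$ and the first $n$ bits of $h(Y)$. Among the $y$ that match these bits, the receiver outputs the one that minimizes $G_y/\nu(y)$.

We recall the argument of [11]. Given $W=w$ and $Y=y$, the minimum $G_y/Q(y|w)$ is a unit exponential variable. Every other $G_{y'}$ is at least an independent unit exponential variable. Hence $y'$ precedes $y$ in the receiver's order with probability at most $\nu(y')Q(y|w)/\nu(y)$. Summing over $y'$, the conditional error probability is at most $2^{-n}Q(y|w)/\nu(y)$. This is at most $\eta$ whenever $\log(Q(y|w)/\nu(y))\le X(w,y)$. ∎

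**Step 1: The candidate channels.** For $x\ge R$ and $\lambda,\gamma\ge0$, define
$$u(x)=\max\{H(Y|W):I(W;Y)\le x,\ \mathbb Ed\le D'\},$$
$$\Psi(\lambda,\gamma)=\max_Q\{H(Y|W)-\lambda I(W;Y)-\gamma\,\mathbb Ed\}.$$
Let $J$ attain $\Pi(\kappa',L-R)$. For $0\le j\le J-1$, put $x_j=R+j\kappa'$, and let $Q_j$ attain $u(x_j)$. If $J\ge2$, comparing $J$ with $J-1$ in (1) gives $(J-1)\kappa'\le2(L-R)/J$. So $x_j\le L$ in all cases.

Fix $j\le J-2$. As functions of $Q$, the entropy $H(Y|W)$ is concave and $I(W;Y)$ is convex. A channel attaining $R_p(D)$ is strictly feasible for $u(x_{j+1})$. By strong duality, there are $\lambda,\gamma\ge0$ with
$$u(x_{j+1})=\Psi(\lambda,\gamma)+\lambda x_{j+1}+\gamma D'.$$
Evaluating $\Psi$ at that same channel gives $L\ge u(x_{j+1})\ge\lambda\kappa'+\gamma\eta$. Thus $\lambda\le L$ and $\gamma\le L/\eta$.

Round $\lambda$ up to a positive multiple of $1/L$, and round $\gamma$ up to an integer. Since $\Psi$ is nonincreasing in both arguments, the rounded values satisfy

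$$
\Psi(\lambda,\gamma)+\lambda x_{j+1}+\gamma D'\le u(x_{j+1})+3.\tag{4}
$$

They can be described in $O(\log(L/\varepsilon))$ bits.

**Step 2: Option $j\le J-2$.** The transmitter sends $(\lambda,\gamma)$. Both parties set $t=1/(1+\lambda)$ and $\beta=\gamma t$. They apply Lemma A.1 with $Q=Q_j$, $\nu=\nu_q$ and
$$X=\log Q(Y|W)+\frac{a(W,Y)+\kappa+2\log(1/\eta)}{t}.$$
By (3), we have $\log(Q/\nu_q)\le X$ unless $\xi>2\log(1/\eta)$. By Markov's inequality, that event has probability at most $\eta$. The distortion is therefore at most $D'+2\eta=D+\varepsilon$.

To bound the negative part of $X$, apply (3) with $q=p$, and call its remainder $\xi'$. This gives
$$X=\log\frac{Q(Y|W)}{\nu_p(Y)}+\frac{\kappa+2\log(1/\eta)-\xi'}{t}.$$
It follows that
$$\mathbb E(-X)_+\le\mathbb E\,\frac{\nu_p(Y)}{Q(Y|W)}+\frac2t\,\mathbb E\big[\eta\,2^{\xi'/2}\big]\le1+\frac1t.$$

Next we bound $\mathbb E\log Z_p(W)$. By (2), the channel $\nu_p(y)^{1-t}K(w,y)/Z_p(w)$ has output law $\nu_p$ under $p$. Taking logarithms and expectations for this channel gives
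$$\mathbb E\log Z_p(W)=H(Y|W)-(1-t)H(Y)-\beta\,\mathbb Ed=t\big[H(Y|W)-\lambda I(W;Y)-\gamma\,\mathbb Ed\big].$$
Hence $\mathbb E\log Z_p(W)\le t\Psi(\lambda,\gamma)$.

Returning to $Q_j$, and using $1/t=1+\lambda$ and then (4), we obtain

$$
\begin{aligned}
\mathbb EX_+&\le-u(x_j)+(1+\lambda)(x_j+\kappa')+\gamma D'+\Psi(\lambda,\gamma)+1\\
&\le x_{j+1}+u(x_{j+1})-u(x_j)+4.
\end{aligned}\tag{5}
$$

**Step 3: Option $J-1$.** Apply Lemma A.1 with $Q=Q_{J-1}$, uniform $\nu$, and $X=L+\log Q(Y|W)$. The distortion is at most $D'+\eta$. Since $\mathbb E[2^{-L}/Q(Y|W)]\le1$,

$$
\mathbb EX_+\le L-u(x_{J-1})+1.\tag{6}
$$

**Step 4: The best option.** The bounds (5) and (6) telescope. Because $u(x_0)\ge0$, their average over the $J$ options is at most
$$\frac1J\Big(\sum_{j=1}^{J-1}x_j+L\Big)+4=R+\frac{L-R}J+\frac{(J-1)\kappa'}2+4.$$
The bounds do not depend on $q$, so the transmitter can pick the smallest. One flag bit tells the receiver whether Step 2 or Step 3 is in use. ∎

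## Appendix B: Proof of Theorem 5.2

Draw all the $\theta_{s,i}$ and $e_s$ independently and uniformly. It suffices to bound the average cost. Fix all the randomness of the scheme, and let $\varepsilon_0$ be the resulting average error probability.

The receiver's prior is a function of
$$V=\big(e,\ (\theta_{s,i})_{i\ne e_s}\big).$$
Let $T$ be the negotiation transcript, which is a function of $(\theta,e)$ with $H(T)\le b$. Let $S$ be the topic of the meaning. It is uniform and independent of $(\theta,e)$. The message $M$ is a function of $(\theta,T,W)$, and the output is a function of $(V,T,M)$. Put $\tau=\sqrt{b2^{-r}}$ and $n=r+\ell-\lceil2\log L\rceil$. We may assume $n\ge1$, since the theorem is otherwise trivial.

**Step 1: Negotiation reveals little about the actual topic.** The $e_s$ are independent given $\theta$, and the erased entries $\theta_{s,e_s}$ are independent given $V$. Therefore
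$$\sum_sI(e_s;T\mid\theta)\le b,\qquad\sum_sI(\theta_{s,e_s};T\mid V)\le b.$$
Pinsker's and Jensen's inequalities give two facts, in which distance means expected total variation distance.

- (a) The law of $e_S$ given $(\theta,T,S)$ is within $\tau$ of uniform.
- (b) The law of $\theta_{S,e_S}$ given $(V,T,S)$ is within $\tau$ of uniform.

**Step 2: $J$ receivers hear the same message.** For each $i$, draw $e^{(i)}$ from the law of $e$ given $(\theta,T,S)$ and $e_S=i$. Do this independently of the tables in $W$. *Receiver $i$* is the decoder run with transcript $T$ and prior $q_{\theta,e^{(i)}}$. If $e_S=i$ has conditional probability zero, declare that receiver $i$ fails.

By (a), choosing $i$ uniformly reproduces the true joint law of $(\theta,T,W,e)$ within total variation distance $\tau$. Hence

$$
\Pr[\text{some receiver fails}]\le J(\varepsilon_0+\tau).\tag{7}
$$

**Step 3: Short messages rarely serve all receivers.** Let $N$ be the number of strings of length less than $n$ on which the true receiver outputs $\hat s=S$ and $y_{e_S}=\theta_{S,e_S}$. Put
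$$\varphi=\min\{1,\ N\,2^{-\kappa(e_S-1)}\}.$$
Let $\varphi^{(i)}$ be the same quantity for receiver $i$, with $\varphi^{(i)}=0$ if that receiver was declared to fail.

Suppose all receivers succeed. Let $i$ be the first index for which receiver $i$ outputs $y_i=\theta_{S,i}$. Such an index exists, because table $J$ has only one true entry. Each receiver $k<i$ has then output a true entry of $f_k$ other than $\theta_{S,k}$.

Fix a candidate string for $M$, and condition on everything except the tables. The outputs of all receivers on that string are then fixed. By pairwise independence, a fixed entry other than $\theta_{S,k}$ is true for $f_k$ with probability at most $2^{-\kappa}$. These events are independent across $k$. A union bound over strings and over $i$, followed by (a), gives

$$
\Pr[\text{all succeed},\ |M|<n]\le\sum_{i=1}^J\mathbb E\varphi^{(i)}\le J(\mathbb E\varphi+\tau).\tag{8}
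$$

By (b), replacing $\theta_{S,e_S}$ with a fresh uniform entry changes $\mathbb E\varphi$ by at most $\tau$. Make this replacement, condition on $(V,T)$, and fix a string. The string determines an output topic $\hat s$. With $i=e_{\hat s}$, it contributes
$$2^{-r}\,2^{-\ell_i}\,2^{-\kappa(i-1)}=2^{-r-\ell}$$
to the conditional mean of $N2^{-\kappa(e_S-1)}$. There are fewer than $2^n$ strings, so

$$
\mathbb E\varphi\le\tau+2^{n-r-\ell}\le\tau+L^{-2}.\tag{9}
$$

**Step 4: Conclusion.** Combine (7)–(9) and average over the randomness of the scheme. This gives
$$\Pr[|M|<n]\le J(\varepsilon+3\tau+L^{-2}).$$
Since $n\le L$ and $J\le L$, we get $\mathbb E|M|\ge n-1-L^2(\varepsilon+3\tau)$. Finally, $n\ge r+\Pi(\kappa,L-r)-2\log L-2$. ∎

## Appendix C: Proof of Theorem 5.3

We use two facts repeatedly. First, by Proposition 3.5, the function $x+\Pi(\kappa,L-x)$ is nondecreasing in $x$, and adding $O(\log L)$ to $\kappa$ multiplies $\Pi$ by $1+o(1)$.

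Second, $\mathsf C\ge R-O(1)$ for every budget. To see this, take $p=q$ uniform on $2^{\lfloor R\rfloor}$ meanings, with distortion 0 for exact recovery and 1 otherwise, and apply Fano's inequality.

**Part 1).** The upper bound is Theorem 4.2 with $\varepsilon=L^{-2}$. If $R<L$, the lower bound is Theorem 5.2 with $r=\lfloor R\rfloor$. If $R=L$, it is the Fano bound.

**Part 2), upper bound.** If $B\le R$, skip the negotiation and use part 1). Suppose then that $B>R$.

The strong functional representation lemma [10] states that any pair $(W,Y)$ can be written as $Y=g(W,\zeta)$, with $\zeta$ independent of $W$ and
$$H(Y|\zeta)\le I(W;Y)+\log(I(W;Y)+1)+4.$$
The transmitter applies it to a channel attaining $R_p(D)$, and draws $\zeta$. Given $\zeta$, let $H_\zeta$ and $D_\zeta$ be the entropy and the distortion of the quantizer $g(\cdot,\zeta)$.

During negotiation, the transmitter lists the $\lfloor2^B/L\rfloor$ most probable outputs of this quantizer, in decreasing order of probability. Every unlisted output has probability at most $L2^{-B}$. Let $\alpha$ be the total probability of the unlisted outputs. After seeing $W$, the transmitter uses two flag bits to select one of three cases.

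- *The output is listed.* It sends the rank $k$ in $\log k+O(\log L)$ bits, using an Elias code. The conditional mean of $\log k$ is at most $H(Y\mid\text{listed})$, because the $k$th most probable value has conditional probability at most $1/k$.
- *The output is unlisted and $\alpha\le L^{-2}$.* It sends nothing more, and the receiver outputs anything.
- *The output is unlisted and $\alpha>L^{-2}$.* It applies Theorem 4.2 with slack $L^{-2}$. The prior is $p$ conditioned on this case, and the target is the quantizer's conditional distortion.

In the third case, the mismatch is at most $\kappa+2\log L$, and the rate-distortion value is at most $H'=H(Y\mid\text{unlisted})$. Moreover,
$$H'\ge\log(\alpha2^B/L)\ge B_1:=B-3\log L,\qquad\text{so}\qquad\alpha\le H_\zeta/H'\le H_\zeta/B_1.$$
Here $B_1>0$ for large $L$. The conditional cost in this case is at most $H'+\Pi(\kappa'',L-B_1)+O(\log L)$, where $\kappa''=\kappa+O(\log L)$.

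Given $\zeta$, the distortion is at most $D_\zeta+L^{-2}$. Since $(1-\alpha)H(Y\mid\text{listed})+\alpha H'\le H_\zeta$, the cost is at most
$$H_\zeta+\frac{H_\zeta}{B_1}\,\Pi(\kappa'',L-B_1)+O(\log L).$$
Now average over $\zeta$, using $\mathbb ED_\zeta\le D$ and $\mathbb EH_\zeta\le R+O(\log L)$. Because $B>R\gg\log L$, we have $(R+O(\log L))/B_1=(1+o(1))R/B$. Proposition 3.5 then gives the claimed upper bound.

**Part 2), lower bound.** Put $r=\lceil\bar B+4\log L\rceil$. If $r>L-2$, then $\Pi(\kappa,L-\bar B)=O(\log L)$, and the Fano bound suffices.

Otherwise, take the table task with parameters $(\kappa,r,L-1)$. Add a new symbol $\circ$ to both $\mathcal W$ and $\mathcal Y$. Let $d(\circ,\circ)=0$, and give distortion 1 to every other pair involving $\circ$. With $\alpha=(R-1)/r$, use the priors
$$\tilde p=(1-\alpha)\delta_\circ+\alpha p_\theta,\qquad\tilde q=(1-\alpha)\delta_\circ+\alpha q_{\theta,e},$$
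where $\delta_\circ$ is the point mass at $\circ$. The enlarged task has size $L$. The pairs are admissible for $D=0$, because $R_{\tilde p}(0)\le1+\alpha r=R$.

Consider a valid scheme with cost at most $c$ on these pairs. Condition on $W\ne\circ$, and replace any output $\circ$ by an arbitrary reconstruction. This gives a scheme for the table task with the same budget, distortion at most $L^{-2}/\alpha$, and cost at most $c/\alpha$. Since $\sqrt{2^B2^{-r}}\le L^{-2}$, Theorem 5.2 yields
$$c\ge\alpha r+\alpha\,\Pi(\kappa,L-1-r)-O(\log L).$$
Finally, $\alpha r=R-1$ and $\alpha=(1-o(1))R/\bar B$, while $\Pi(\kappa,L-1-r)\ge\Pi(\kappa,L-\bar B)-O(\log L)$. ∎

## Appendix D: Proof of Theorem 7.1

**The task.** Let $\mathbb F$ be the field with $F=2^\kappa$ elements. Let $\mathcal U$ be the set of $J$-dimensional subspaces of $\mathbb F^{2J-1}$, so that $|\mathcal U|\le4F^{J(J-1)}$.

A meaning is a pair $(x,f)$, where $x$ is a linear form on $\mathbb F^{2J-1}$ and $f:\mathcal U\to\{0,1\}$ is any function. A reconstruction is a triple $(\hat U,\hat v,\hat z)$, where $\hat U\in\mathcal U$, $\hat v$ is a linear form on $\hat U$, and $\hat z$ is a bit. The distortion is 0 if $\hat v=x|_{\hat U}$ and $\hat z=f(\hat U)$, and it is 1 otherwise. There are at most $8F^{J^2}=2^L$ reconstructions.

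The prior $p$ is uniform subject to a prescribed restriction $x|_U=v$, for some $U\in\mathcal U$. The prior $q$ prescribes the same restriction only on a hyperplane $U'$ of $U$. The mismatch is $\kappa$. The reconstruction $(U,v,f(U))$ shows that $R_p(0)\le1$.

Draw $U$ uniformly, and draw $U'$ uniformly among its hyperplanes. Draw $x$ and $f$ uniformly and independently of the rest. Write $A=(U,x)$ and $V=(U',x|_{U'})$. The transmitter's input is determined by $(A,f)$, and the receiver's by $V$.

The claimed inequality has a left side that is increasing and concave in $c$, and a right side that is affine in $\varepsilon$. We may therefore fix the randomness of the protocol and let $c$ and $\varepsilon$ denote averages over the inputs. Let $T$ be the transcript, so that $H(T)\le c$.

**Step 1: Information cost.** Each transmitted bit is determined by the earlier bits and the speaker's input. The chain rule therefore gives $H(T|A,f)+H(T|V)\le H(T)$, as in [15]. Since $f$ is independent of $(A,U')$, we have $H(T|A,f)\ge I(T;U'|A,f)\ge I(T;U'|A)$. Hence

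$$
c\ge I(T;U'\mid A)+I(T;A\mid V).\tag{10}
$$

**Step 2: The transmitter can list the receiver's output.** Let $\mathcal L=\mathcal L(T,A)$ be the set of $U''\in\mathcal U$ for which one value of $f(U'')$ has probability greater than $3/4$ given $(T,A)$. Such a bit has entropy below $5/6$. By subadditivity of entropy,
$$\mathbb E|\mathcal L|\le6\,I(T;f|A)\le6c.$$

The inputs that produce a given transcript form a product set. So $f$ and $U'$ are independent given $(T,A)$. The output is a function of $(T,A,U')$. If $\hat U\notin\mathcal L$, then $\hat z$ is wrong with conditional probability at least $1/4$, and thus $\Pr[\hat U\notin\mathcal L]\le4\varepsilon$. The event
$$\mathcal E=\{\hat U\in\mathcal L,\ \hat v=x|_{\hat U}\}$$
therefore has probability at least $1-5\varepsilon$.

**Step 3: Two tests.** We use the following consequence of the nonnegativity of relative entropy. Suppose that, for every fixed $(T,A)$, a positive function $g$ has mean at most one under the law of $U'$ given $A$ alone. Then $I(T;U'|A)\ge\mathbb E\log g$. The same holds with $(A,V)$ in place of $(U',A)$.

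A fixed $m$-dimensional subspace of $U$ lies in a uniform hyperplane $U'$ with probability $(F^{J-m}-1)/(F^J-1)\le F^{-m}$. Thus
$$g_1=\frac12+\frac1{2(|\mathcal L|+1)}\sum_{U''\in\mathcal L}F^{\dim(U''\cap U)}\,\mathbf 1\{U''\cap U\subseteq U'\}$$
has mean at most one, and $I(T;U'|A)\ge\mathbb E\log g_1$.

Next fix $(T,V)$. This fixes the output and the number $k=\dim(\hat U\cap U')$. Given $V$ alone, $x$ and $U$ are independent. The event $\hat v=x|_{\hat U}$ has probability at most $F^{-(J-k)}$. The quotient $U/U'$ is a uniform line in a space of dimension $J$, and $(U'+\hat U)/U'$ has dimension $J-k$. So $U\subseteq U'+\hat U$ has probability at most $F^{-k}$. Thus
$$g_2=\frac13\Big(1+\mathbf 1\{\hat v=x|_{\hat U}\}\big[F^{J-k}+F^J\,\mathbf 1\{U\subseteq U'+\hat U\}\big]\Big)$$
has mean at most one, and $I(T;A|V)\ge\mathbb E\log g_2$.

**Step 4: The product of the tests is large.** We always have $g_1\ge1/2$ and $g_2\ge1/3$. On $\mathcal E$, there are two cases.

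- If $\hat U\cap U\subseteq U'$, then $\dim(\hat U\cap U)=k$. So $g_1\ge F^k/(2(|\mathcal L|+1))$ and $g_2\ge F^{J-k}/3$.
- Otherwise $U=U'+(\hat U\cap U)\subseteq U'+\hat U$, and so $g_2\ge F^J/3$.

In both cases $g_1g_2\ge F^J/(6(|\mathcal L|+1))$. By (10) and Jensen's inequality,
$$c\ge(1-5\varepsilon)\kappa J-\log6-\mathbb E\log(|\mathcal L|+1)\ge(1-5\varepsilon)\kappa J-\log(36c+6).$$
Since $\kappa J=\sqrt{\kappa(L-3)}$, the theorem follows. ∎
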